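# A short proof of near consistency of variant selection in the spurious model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallegos and Ritter (J. Multivariate Anal. 97 (2006) 1221–1250) showed that their maximum likelihood selector almost surely retains only regular variants once the irregular variants and outliers are scaled up far enough. Their theorem concerns independent objects and a normal regular population in $\mathbb{R}^d$. It assumes that $r\geqslant 3d+1$ objects are retained and that at least $r$ objects are regular. We prove it from a single determinant inequality applied to $d$ differences of data points. The proof requires densities but no moments of the contamination, and it works for $r\geqslant d+2$. This bound cannot be lowered in general. For the spherical normal model, $r\geqslant 3$ suffices.

We also show that a companion theorem, in which the contamination is fixed and the sample grows, fails as stated for objects with three variants. We prove it for uniform priors under a bound on the density of each irregular variant.

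*AMS subject classification:* 62H12; 62F12; 62F35

*Keywords:* Variant selection; Spurious outliers; Minimum covariance determinant; Near consistency

## 1. Introduction

### 1.1. Variant selection and near consistency

An ambiguous object may be recorded by several competing feature vectors, called its *variants* [7]. At most one of them, the *regular* variant, belongs to the population of interest. An object without a regular variant is an *outlier*. To estimate a normal population from such data, Gallegos and Ritter [3] retain $r$ objects and one variant of each, so as to minimize a weighted determinant of the sample covariance matrix. When every object has a single variant, this is Rousseeuw's minimum covariance determinant [8].

The estimator is in general not consistent, because irregular variants near the center of the population may be retained. The main asymptotic result of [3], Theorem 3.2 there, says that this effect disappears as the scales $\kappa_1$ of the irregular variants and $\kappa_0$ of the outliers tend to infinity. This is the theorem whose proof we simplify.

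### 1.2. A motivating example

The two scales may grow at unrelated rates, and the resulting difficulty is already visible on the real line. The points $\kappa_1u$ and $\kappa_0u'$ coincide whenever $\kappa_1/\kappa_0=u'/u$, however large the scales are. A difference of points with different growing scales is therefore useless for bounding the variance from below.

Two other kinds of differences are safe. The difference $\kappa_ju-\kappa_ju'$ of points with the same scale diverges if $u\neq u'$. The difference $\kappa_ju-z$ from a regular point $z$ diverges if $u\ne0$. Any three points, not all regular, contain a pair of one of these two kinds. In $\mathbb{R}^d$ we need $d$ differences that avoid mixing the two scales, and $d+2$ points always supply them.

### 1.3. Earlier work and outline

The only earlier proof known to us is that in [3, Appendix B]. It splits the retained points into three groups and decomposes their covariance matrix into parts within and between the groups, using a lemma from [2]. Two matrix estimates are derived from this decomposition. The first is combined with the pigeonhole principle, which is where $r\geqslant3d+1$ enters. The second is combined with a rank-one determinant formula and an eigenvalue bound. We replace all these steps with inequality (4) below and one limit.

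We keep from [3] the plan of showing that the determinant of each wrong selection diverges, as well as the final use of the strong law. That remote points inflate a determinant is familiar from the study of breakdown points [2,4,8]. Expressing scatter through pairwise differences, or its determinant through volumes, is classical; see van der Vaart's note [9] on Wilks' internal scatter, and [6]. Our contribution to the proof is the choice of the differences. Related asymptotics for least trimmed squares, under a different outlier model, appear in [1].

Section 2 recalls the model and the estimator. The derivation of the estimator [3, Theorem 2.2] is a direct computation. It is included for completeness, and no simplification is claimed for it. Section 3 states the main theorem, the sharpness of its bound on $r$, its spherical analogue, and a correction of [3, Theorem 3.5]. The proofs are in the appendices and use no lemma of [2] or [3].

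### 1.4. General notation and preliminaries

We write $1..n$ for $\{1,\dots,n\}$. Object $i\in1..n$ is observed through $b_i$ variants $x_{i,1},\dots,x_{i,b_i}$. A *selection* $\mathbf h$ consists of $r$ objects and one index $h_i\in 1..b_i$ for each of them. The $r$ points $x_{i,h_i}$ form its *cross section*. We call $\mathbf h$ *pure* if all these points are regular variants, and *impure* otherwise. For data in $\mathbb{R}^d$, put

$$m(\mathbf h)=\frac1r\sum_i x_{i,h_i},\qquad V(\mathbf h)=\frac1r\sum_i\big(x_{i,h_i}-m(\mathbf h)\big)\big(x_{i,h_i}-m(\mathbf h)\big)^T,$$

where $i$ runs over the selected objects. The notation $\kappa_0,\kappa_1\to\infty$ means $\min(\kappa_0,\kappa_1)\to\infty$.

## 2. The spurious model and its estimator

The estimator of [3] is derived from the following assumptions.

(a) *Regular variants*: The set of regular objects is uniformly distributed over the $r$-element subsets of $1..n$. Given this set, the objects are independent and the regular variants have a common density $f_\gamma$. An m.l. estimate $\gamma(\mathbf h)$ of $\gamma$ exists for every cross section.

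(b) *Irregular variants and outliers*: The joint density of the irregular variants of object $i$, conditional on its regular variant if it has one, depends on a parameter $\psi_i$ of its own. Its integral over $\psi_i$ with respect to some prior measure is identically 1.

(c) *Order of observation*: Given the set of regular objects, the variants of each object are permuted at random, independently of the data and of the other permutations. For an outlier, all orders are equally likely. For a regular object $i$, the regular variant is placed at position $k$ with probability $q_{i,k}>0$, and all orders of the remaining variants are equally likely.

The *weighted m.l.e.* maximizes the joint density, with the $\psi_i$ integrated out, over the set of regular objects, the permutations and $\gamma$. Put $c_{\mathbf h}=\prod_i b_iq_{i,h_i}$, the product running over the selected objects. Uniform priors $q_i$ give $c_{\mathbf h}=1$.

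**2.1 Theorem** ([3, Theorem 2.2]). *Under* (a)–(c), *the weighted m.l.e. of the selection is a maximizer $\mathbf h^\star$ of*

$$c_{\mathbf h}\max_\gamma\prod_i f_\gamma(x_{i,h_i}),\tag{1}$$

*and that of the parameter is $\gamma(\mathbf h^\star)$.*

## 3. Normal regular populations

From now on, it is fixed which objects are regular, and $r_0(n)$ denotes their number among $1..n$. We label the variants $Z_{i,1},\dots,Z_{i,b_i}\in\mathbb{R}^d$ so that the regular one, if present, comes first. This relabelling only permutes the positive weights $c_{\mathbf h}$.

### 3.1. The full Gaussian model

For the normal family with unknown mean and covariance matrix, (1) is a constant multiple of

$$c_{\mathbf h}\,(\det V(\mathbf h))^{-r/2},\tag{2}$$

and $\gamma(\mathbf h)=(m(\mathbf h),V(\mathbf h))$, provided that $V(\mathbf h)$ is nonsingular. Let $\mathbf H^\star(n)$ be any maximizer of (2) for the objects $1..n$.

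**3.2 Theorem.** *Let the objects be independent. For a regular object, let $Z_{i,1}\sim N_{m_1,V_1}$ with $V_1$ positive definite, and let $Z_{i,k}=\kappa_1U_{i,k}+\psi_{i,k}$ for $k\geqslant2$. For an outlier, let $Z_{i,k}=\kappa_0U_{i,k}+\psi_{i,k}$ for all $k$. Here the $\psi_{i,k}$ are fixed vectors and each $U_{i,k}$ has a Lebesgue density on $\mathbb{R}^d$.*

(a) *Let $d+2\leqslant r\leqslant r_0(n)$. Almost surely, there is a finite $\kappa(n,\omega)$ such that, for all $\kappa_0,\kappa_1\geqslant\kappa(n,\omega)$, all matrices $V(\mathbf h)$ are nonsingular and every maximizer of* (2) *is pure.*

(b) *If $r_0(n)\to\infty$ and $r=r_0(n)$ is used at stage $n$ then, almost surely,*

$$\lim_{n\to\infty}\ \lim_{\kappa_0,\kappa_1\to\infty}m(\mathbf H^\star(n))=m_1,\qquad \lim_{n\to\infty}\ \lim_{\kappa_0,\kappa_1\to\infty}V(\mathbf H^\star(n))=V_1.$$

(c) *In particular, these limits hold if all objects are regular and $r=n$.*

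This contains [3, Theorem 3.2]. That statement requires $r\geqslant3d+1$ in (a), and it assumes that the vectors $(U_{i,k})_k$ are centered, square integrable and jointly Lebesgue continuous. As in [3], the variants of one object may depend on each other.

For $r\leqslant d$, every $V(\mathbf h)$ is singular. The next proposition settles the one remaining value of $r$.

**3.3 Proposition.** *For every $d\geqslant 1$, there is a model as in Theorem* 3.2 *with $r=r_0(n)=d+1$ that has the following property with probability at least $1/2$. There are pairs $(\kappa_0,\kappa_1)$, with both entries arbitrarily large, for which all $V(\mathbf h)$ are nonsingular and every maximizer of* (2) *is impure.*

### 3.4. The spherical Gaussian model

If the covariance matrix is known to have the form $v_1\mathbf I_d$, then (1) is a constant multiple of

$$c_{\mathbf h}\,(\operatorname{tr}V(\mathbf h))^{-rd/2},\tag{3}$$

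and $v_1$ is estimated by $v(\mathbf h)=\operatorname{tr}V(\mathbf h)/d$. In this subsection, $\mathbf H^\star(n)$ denotes a maximizer of (3). The following theorem contains [3, Theorem 3.4], which requires $r\geqslant4$.

**3.5 Theorem.** *Assume the model of Theorem* 3.2 *with $V_1=v_1\mathbf I_d$. If $3\leqslant r\leqslant r_0(n)$ then, almost surely, for all sufficiently large $\kappa_0,\kappa_1$, all $v(\mathbf h)$ are positive and every maximizer of* (3) *is pure. Parts* (b) *and* (c) *of Theorem* 3.2 *hold for this selector, too.*

Theorem 3.5 of [3] reverses the order of the limits. It asserts the conclusion of Theorem 3.7 below whenever the *joint* conditional density of the irregular variants of an object, given its regular variant, is bounded by a small number $\eta$. Such a bound does not force each irregular variant to be diffuse.

**3.6 Example.** Let $d=1$, $r=n$, $b_i=3$, and let the priors be uniform. Take all variants independent, with $Z_{i,1}$ standard normal, $Z_{i,2}$ uniform on $[0,1]$, and $Z_{i,3}$ uniform on $[0,1/\eta]$. The joint conditional density of $(Z_{i,2},Z_{i,3})$ is at most $\eta$. But the cross section of all second variants lies in $[0,1]$, so $v(\mathbf H^\star(n))\leqslant1/4$ for all $n$ and all $\eta$.

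Hence [3, Theorem 3.5] needs a different hypothesis when three or more variants are admitted. We bound the density of each irregular variant. With at most two variants per object, this bound follows from the hypothesis of [3] by integration over the regular variant. We use the unweighted criterion, as does the proof in [3].

**3.7 Theorem.** *Let all objects be regular, let $r=n$, and let the priors be uniform. Assume that the pairs $(b_i,(Z_{i,k})_k)$ are i.i.d., that $b_i\leqslant b$, and that $Z_{i,1}\sim N_{0,\mathbf I_d}$. For every $\varepsilon>0$, there is $\eta=\eta(\varepsilon,d,b)>0$ with the following property. If, given $b_i$, each $Z_{i,k}$ with $k\in2..b_i$ has a Lebesgue density bounded by $\eta$ then, almost surely,*

$$\limsup_n\|m(\mathbf H^\star(n))\|\leqslant\varepsilon,\qquad 1-\varepsilon\leqslant\liminf_n v(\mathbf H^\star(n))\leqslant\limsup_n v(\mathbf H^\star(n))\leqslant1.$$

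## Appendix A. A formula for the sample covariance

The sample covariance matrix $V$ of $x_1,\dots,x_r\in\mathbb{R}^d$ satisfies

$$r^2V=\sum_{i<j}(x_i-x_j)(x_i-x_j)^T,$$

since both sides equal $r\sum_ix_ix_i^T-(\sum_ix_i)(\sum_ix_i)^T$. Let the columns of $E=(e_1,\dots,e_d)$ be the differences belonging to $d$ distinct unordered pairs of indices. Dropping the other summands shows that $r^2V-EE^T$ is positive semidefinite. The determinant is monotone on positive semidefinite matrices, so

$$r^{2d}\det V\geqslant\det(e_1,\dots,e_d)^2.\tag{4}$$

Taking traces in the identity gives $r^2\operatorname{tr}V\geqslant\|x_i-x_j\|^2$ for all $i,j$.

## Appendix B. Proofs

**Proof of Theorem 2.1.** After integration over $\psi_i$, a regular object contributes the factor $q_{i,h_i}f_\gamma(x_{i,h_i})/(b_i-1)!$ to the joint density, and an outlier contributes $1/b_i!$. The joint density is therefore $c_{\mathbf h}\prod_if_\gamma(x_{i,h_i})$ divided by the constant $\binom nr\prod_{i=1}^nb_i!$. Maximize first over $\gamma$ and then over $\mathbf h$. □

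**Proof of Theorem 3.2.** (a) Fix an impure selection $\mathbf h$ and write its points as

$$x_i=\lambda_iw_i+\psi_i,\qquad i\in1..r.$$

There are three *types* of points: regular variants, with $\lambda_i=1$ and $\psi_i=0$; irregular variants of regular objects, with $\lambda_i=\kappa_1$; and variants of outliers, with $\lambda_i=\kappa_0$. The vectors $w_i$ have densities and do not depend on $\kappa_0,\kappa_1$. They are independent because they come from different objects.

If some point is regular, choose one such point as the *anchor* of all others. If not, choose one point of each type present as the anchor of the others of its type. There are at most two anchors, so at least $r-2\geqslant d$ points are not anchors. Since $\mathbf h$ is impure, these are not all regular. Number the points so that $x_1,\dots,x_d$ are not anchors and $x_1$ is not regular.

For $i\in1..d$, let $x_{a(i)}$ be the anchor of $x_i$, so that $a(i)>d$, and put $e_i=x_i-x_{a(i)}$. Either the anchor has the type of $x_i$, or it is regular while $\lambda_i\to\infty$. Hence, as $\kappa_0,\kappa_1\to\infty$,

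$$\frac{e_i}{\lambda_i}\longrightarrow y_i:=\begin{cases}w_i-w_{a(i)},&\text{if the two types agree},\\ w_i,&\text{otherwise.}\end{cases}\tag{5}$$

Given $w_{d+1},\dots,w_r$, the vectors $y_1,\dots,y_d$ are independent and have densities. Each of them thus almost surely avoids the span of its predecessors, which is a Lebesgue null set. So $\det(y_1,\dots,y_d)\neq0$ almost surely. Since $\lambda_1\cdots\lambda_d\to\infty$, (4) and (5) yield

$$r^{2d}\det V(\mathbf h)\geqslant(\lambda_1\cdots\lambda_d)^2\big(\det(y_1,\dots,y_d)^2+o(1)\big)\longrightarrow\infty\quad\text{a.s.}$$

Thus (2) tends to zero for each of the finitely many impure selections.

A pure selection exists because $r\leqslant r_0(n)$. The matrix $V(\mathbf h)$ of a pure selection does not depend on $\kappa_0,\kappa_1$. It is almost surely nonsingular by the same argument, now with $e_i=y_i$. Its value (2) is therefore a positive constant, and (a) follows.

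(b), (c) Almost surely, (a) holds simultaneously for all $n$ with $r=r_0(n)\geqslant d+2$. The only pure selection then consists of all regular variants among the first $n$ objects. So the inner limits are the sample mean and the sample covariance matrix of the first $r_0(n)$ terms of an i.i.d. $N_{m_1,V_1}$ sequence. The strong law gives (b), and (c) is the case $r_0(n)=n$. □

**Proof of Proposition 3.3.** Let the objects $1..(d+1)$ be regular with two variants each, and let object $d+2$ be an outlier with one variant. Take all $Z_{i,1}$, $i\leqslant d+1$, and all $U_{i,k}$ independent and standard normal. Let all $\psi_{i,k}=0$ and let the priors be uniform.

Almost surely, there is a unique representation $U_{d+2,1}=\sum_{i=1}^d\alpha_iU_{i,2}$. Given the $U_{i,2}$, the sum $t=\sum_i\alpha_i$ is a nondegenerate centered normal variable. Hence $t>0$ with probability $1/2$. On this event, the choice $\kappa_1=t\kappa_0$ gives

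$$Z_{d+2,1}=\sum_{i=1}^d\frac{\alpha_i}{t}Z_{i,2}.$$

This is an affine combination, so the impure selection $\mathbf g$ of these $d+1$ points has $\det V(\mathbf g)=0$.

Now let $\kappa_0$ be any positive integer. Each $\det V(\mathbf h)$ is a polynomial in $\kappa_1$. Almost surely, none of these countably many polynomials vanishes at $\kappa_1=1$, since $d+1$ independent points with densities are almost surely affinely independent. Each polynomial thus has finitely many zeros. For $\kappa_1\neq t\kappa_0$ close enough to $t\kappa_0$, all determinants are therefore positive, and $\det V(\mathbf g)$ is smaller than the constant determinant of the unique pure selection. □

**Proof of Theorem 3.5.** For an impure selection, choose anchors as in the proof of Theorem 3.2. Since $r\geqslant3$, some point $x_1$ is neither an anchor nor regular. The limit $y_1$ in (5) has a density, so almost surely

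$$r^2\operatorname{tr}V(\mathbf h)\geqslant\|e_1\|^2=\lambda_1^2\big(\|y_1\|^2+o(1)\big)\longrightarrow\infty.$$

For a pure selection, the trace is almost surely positive and does not depend on $\kappa_0,\kappa_1$. The proof ends as before. □

**Proof of Theorem 3.7.** Put $Y_i=Z_{i,1}$, $\overline Y=\frac1n\sum_{i\leqslant n}Y_i$ and $M_k=\frac1n\sum_{i\leqslant n}\|Y_i\|^k$. Almost surely, $\overline Y\to0$, $M_2\to d$ and $M_4\to d(d+2)$. Write $m=m(\mathbf H^\star(n))$ and $s=\operatorname{tr}V(\mathbf H^\star(n))$. Comparison with the pure selection gives

$$s\leqslant M_2,\tag{6}$$

which proves the upper bound on the variance.

Let $B$ be the set of objects from which $\mathbf H^\star(n)$ selects an irregular variant, and let $p=\#B/n$. We first show that $p$ is small. For $R>0$, at most $ns/R^2$ selected points lie outside the cube $m+(-R,R]^d$.

To count the irregular variants inside the cube, we use the Glivenko–Cantelli theorem in $\mathbb{R}^d$ [5, Chapter II]. It states that, for an i.i.d. sequence, the relative frequencies of half-open boxes almost surely converge to their probabilities, uniformly over all boxes. Apply it to each sequence $(Z_{i,k})_{i:\,b_i=j}$ with $2\leqslant k\leqslant j\leqslant b$ and $P[b_1=j]>0$. Uniformly in its center, the cube then contains at most $(b-1)n\,\big(\eta(2R)^d+o(1)\big)$ irregular variants. Together with (6), this gives

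$$\limsup_np\leqslant \frac d{R^2}+(b-1)\eta(2R)^d\quad\text{a.s.}$$

Given $\delta\in(0,1/8]$, choose first $R$ and then $\eta$ so that the right side is less than $\delta$. Then $p\leqslant\delta$ for all large $n$.

Outside $B$, the selected point is $Y_i$. We use $2m^T\overline Y\leqslant\frac14\|m\|^2+4\|\overline Y\|^2$, the bound $\|Y_i-m\|^2\leqslant2\|Y_i\|^2+2\|m\|^2$, and the Cauchy–Schwarz inequality. For large $n$, they yield

$$\begin{aligned}s&\geqslant\frac1n\sum_{i\leqslant n}\|Y_i-m\|^2-\frac1n\sum_{i\in B}\|Y_i-m\|^2\\&\geqslant\Big(M_2-4\|\overline Y\|^2+\tfrac34\|m\|^2\Big)-\Big(2\sqrt{pM_4}+2p\|m\|^2\Big)\\&\geqslant M_2+\tfrac12\|m\|^2-\rho-o(1),\end{aligned}$$

where $\rho=2\sqrt{\delta d(d+2)}$. Hence $\liminf_ns\geqslant d-\rho$ and, by (6), $\limsup_n\|m\|^2\leqslant2\rho$. It remains to take $\delta$ so small that $\rho\leqslant\min(d\varepsilon,\varepsilon^2/2)$. □
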